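\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\hs}{\hat{s}}
\newcommand{\relerr}{\left|\frac{\fl(\vx^T\vy)-\vx^T\vy}{\vx^T\vy}\right|}
\newtheorem{remark}[theorem]{Remark}

\title{Probabilistic Error Analysis for Inner Products without Mean Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic bounds are derived for the forward error in a sequentially accumulated inner product of
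two real $n$-vectors, when the roundoffs are random variables of magnitude at most $u\leq 1/4$.
Martingale bounds require every roundoff to have zero mean given all of its predecessors.
We ask only that the roundoffs be uncorrelated of order $r$, which means that products of at most $r$
distinct roundoffs have zero mean.

For a failure probability $\eta\leq 0.09$, an order of about $2\ln(2/\eta)$ gives the bound of Ipsen and Zhou
with the same leading constant, with signed instead of absolute partial sums, and with a higher order factor
that involves $n$ and $u$ only through $\sqrt{n}\,u$. Order four already gives
Wilkinson's $\sqrt{n}\,u$ rule as long as $nu^2$ is bounded. A second bound allows any joint
distribution, including biased and correlated ones, and depends on it only through second moments.

Lower bounds show what is possible within this roundoff model. For orders two and three, the worst-case
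probability of an error of at least $\epsilon\,|\vx|^T|\vy|$, where $0<\epsilon\leq\min\{1,nu\}$, equals
$\min\{1,\,nu^2(\epsilon^{-2}+\ln\ln(nu+3))\}$ up to absolute constants. Hence four is the smallest
order that guarantees Wilkinson's rule in the whole range $nu^2\ll 1$.
\end{abstract}

\begin{AMS}
65G50, 65F30, 60E15, 60G50
\end{AMS}

\section{Introduction}
Wilkinson's rule of thumb \cite[Section 1.33]{Wilk} predicts that $n$ operations with unit roundoff $u$
produce an error of order $\sqrt{n}\,u$. Versions of the rule have been proved for:
independent roundoffs by Higham \& Mary \cite{HM19};
inner products with mean-independent roundoffs by Ipsen \& Zhou \cite{IZ};
random data by Higham \& Mary \cite{HM20};
stochastic rounding by Connolly, Higham \& Mary \cite{CHM} and El Arar et al.\ \cite{ESOP};
and general summation trees by Hallman \& Ipsen \cite{HI} and Sao et al.\ \cite{Sao}.
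Bias has been admitted for independent, identically distributed roundoffs by Bhola \& Duraisamy \cite{BD},
and for limited-precision stochastic rounding by El Arar et al.\ \cite{EFFM}.
All of these analyses prescribe how a roundoff behaves on average \emph{given the whole computation that leads to it}.
Henrici \cite{Hen} asked when dependent local errors behave like independent ones, and Ipsen and Zhou
cite his question as the motivation for their main result.

We study this question for the inner product
\[
\vx^T\vy=x_1y_1+\cdots+x_ny_n,\qquad \vx,\vy\in\real^n,
\]
accumulated from left to right.\footnote{Throughout, $n\geq 2$, the vectors are deterministic, and $\vx^T\vy\neq 0$.}
The main result of Ipsen and Zhou \cite[Sections 4.3 and 4.4]{IZ} says that, with probability at least $1-\eta$,
\begin{equation}\label{e_iz}
\relerr\leq \frac{\|\tilde{\vc}\|_2}{|\vx^T\vy|}\,\lambda u
\leq \frac{|\vx|^T|\vy|}{|\vx^T\vy|}\,\lambda\,\sqrt{\frac{u\,\gamma_{2n}}{2}},
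\qquad \lambda\equiv\sqrt{2\ln(2/\eta)}.
\end{equation}
Here $\gamma_k\equiv(1+u)^k-1$, and $\tilde{\vc}$ contains the $|x_ky_k|$ and their partial sums,
the latter inflated by powers of $1+u$. The proof of (\ref{e_iz}) relies on mean independence
(Remark~\ref{r_order1}).

\paragraph{Contributions}
We replace mean independence by the weaker requirement that products of at most $r$ distinct roundoffs
have zero mean, and call such roundoffs \emph{uncorrelated of order $r$}. The order does not
have to grow with $n$. In the standard model with $u\leq 1/4$ we prove the following.
\begin{enumerate}
\item Let $\eta\leq 0.09$, let $\lambda$ be as in (\ref{e_iz}), and let the order be at least $\lambda^2+2$.
Then, with probability at least $1-\eta$,
\[
\relerr\leq \frac{\|\va\|_2}{|\vx^T\vy|}\,\lambda u\,\left(1+\sqrt{2}\,z+15z^2e^{9z}\right),
\qquad z\equiv\lambda\sqrt{n}\,u,
\]
where $\va$ contains the exact products and the exact \emph{signed} partial sums (Corollary~\ref{c_gauss}).
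The bound has neither the growth $e^{nu}$ of (\ref{e_iz}), nor the $\ln n$ in the higher order
terms of \cite{HI}. It is a special case of Theorem~\ref{t_main}, which covers all orders $r=4,8,12,\ldots$
\item For roundoffs with any joint distribution, there is a bound in terms of the norm $\sigma^2$ of their
second moment matrix. It is informative if $n\sigma^2\ln\ln(nu+3)$ is small (Theorem~\ref{t_general}).
\item For large $n$ and $\eta\leq 5^{-r}/3$, the trade-off between order and failure probability in
Theorem~\ref{t_main} is optimal up to absolute constants (Theorem~\ref{t_low1}).
\item For orders two and three, the worst-case probability of an error of at least $\epsilon|\vx|^T|\vy|$,
$0<\epsilon\leq\min\{1,nu\}$, is determined up to an absolute constant (Theorem~\ref{t_low2}).
At these orders Wilkinson's rule breaks down at $n\approx u^{-2}/\ln\ln(1/u)$, while at order four it lasts
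until $n\approx u^{-2}$.
\end{enumerate}
The lower bounds in items 3 and 4 concern distributions that the model admits, and not a particular rounding mode.

The closest earlier error bounds are those in \cite{HI,IZ}. Outside of numerical analysis, limited independence has
been studied for sums by Schmidt, Siegel \& Srinivasan \cite{SSS}; for a single product by
Gopalan \& Yehudayoff \cite{GY}; and for the maximum of a random walk by Narayanan \cite{Nar},
where orders three and four also behave differently. Karagulyan \cite{Kar1,Kar2} compares variables with
vanishing mixed moments to random signs. The obstacle here is that the forward error is a combination of
$n$ overlapping products, and a polynomial of degree $n$ in the roundoffs. It need not be a martingale, and
its moments are not determined by low order moments of the roundoffs.

\paragraph{Overview}
We begin with the model (Section~\ref{s_model}). For order four and higher, a dyadic decomposition reduces
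the error to linear and quadratic forms in the roundoffs (Section~\ref{s_four}). For arbitrary roundoffs, we
exclude a single unlikely event and bound the mean of the higher order terms on its complement
(Section~\ref{s_general}). Then we construct roundoffs that show how tight the bounds are (Section~\ref{s_low}),
and close with the limitations of the analysis (Section~\ref{s_conc}).

\section{Roundoff error model}\label{s_model}
We collect expressions for the error (Section~\ref{s_expr}), and then state the assumption on dependence
(Section~\ref{s_dep}).

\subsection{Expressions for the forward error}\label{s_expr}
Table~\ref{tab_model} shows the standard model \cite[Section 3.1]{Higham}, without overflow, underflow or fused
multiply-add. It is the model of \cite[Section 4.1]{IZ} with different names for the roundoffs.
We abbreviate $p_k\equiv x_ky_k$, set $\theta_1\equiv 0$, and assume throughout that
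\[
|\delta_k|,\ |\theta_k|\leq u,\qquad 1\leq k\leq n,\qquad\text{where } 0<u\leq 1/4.
\]

\begin{table}[tbhp]
\caption{Sequential accumulation, $2\leq k\leq n$}\label{tab_model}
\begin{center}
\begin{tabular}{|l|l|}\hline
Floating point arithmetic & Exact computation\\ \hline\hline
$\hs_1=p_1(1+\delta_1)$ & $s_1=p_1$\\
$\hs_k=\left(\hs_{k-1}+p_k(1+\theta_k)\right)(1+\delta_k)$ & $s_k=s_{k-1}+p_k$\\ \hline
$\hs_n=\fl(\vx^T\vy)$ & $s_n=\vx^T\vy$\\ \hline
\end{tabular}
\end{center}
\end{table}

The $2n-1$ roundoffs, and the exact results of the corresponding operations, form the vectors
\[
\vrho\equiv(\delta_1,\theta_2,\delta_2,\ldots,\theta_n,\delta_n)^T,\qquad
\va\equiv(s_1,p_2,s_2,\ldots,p_n,s_n)^T.
\]
Let $\vc$ be the vector $\va$ for the inputs $|\vx|$ and $|\vy|$. Then $|\va|\leq\vc\leq\tilde{\vc}$ elementwise.

Let $\vb_k$ be the vector of zeros and ones with $\vb_k^T\vrho=\theta_k+\delta_k+\cdots+\delta_n$.
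It has $n_k\leq n$ ones, where $n_1=n$ and $n_k=n-k+2$ for $k\geq 2$. From
$\va=\sum_kp_k\vb_k$ and $\vc=\sum_k|p_k|\vb_k$ follows
\begin{equation}\label{e_norms}
\|\va\|_2\leq\|\vc\|_2\leq\sqrt{n}\,|\vx|^T|\vy|,\qquad
\|\vc\|_1=\sum_{k=1}^nn_k|p_k|\leq n\,|\vx|^T|\vy|.
\end{equation}

\begin{lemma}\label{l_expr}
The forward error $Z\equiv\fl(\vx^T\vy)-\vx^T\vy$ equals
\begin{align}
Z&=\sum_{k=1}^n\left(s_k\delta_k+p_k\theta_k(1+\delta_k)\right)\prod_{j=k+1}^n(1+\delta_j)\label{e_z1}\\
&=\sum_{k=1}^np_k\Bigl((1+\theta_k)\prod_{j=k}^n(1+\delta_j)-1\Bigr).\label{e_z2}
\end{align}
\end{lemma}

\begin{proof}
With $\hs_0=s_0=0$, Table~\ref{tab_model} gives
\[
\hs_k-s_k=(\hs_{k-1}-s_{k-1})(1+\delta_k)+s_k\delta_k+p_k\theta_k(1+\delta_k),\qquad 1\leq k\leq n.
\]
Solving this recursion yields (\ref{e_z1}), and solving the one for $\hs_k$ yields (\ref{e_z2}).
\end{proof}

For $K\subseteq\{1,\ldots,n\}$ and $0\leq i\leq n$ define
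\[
Y_K\equiv\sum_{j\in K}\delta_j,\qquad V_K\equiv\sum_{j\in K}\delta_j^2,\qquad
P_K\equiv\prod_{j\in K}(1+\delta_j),\qquad T_i\equiv\sum_{j=n-i+1}^n\delta_j.
\]

\begin{lemma}\label{l_prod}
With $Y_K^+\equiv\max\{Y_K,0\}$,
\begin{gather}
\exp\left(Y_K-\tfrac23V_K\right)\leq P_K\leq e^{Y_K},\label{e_p0}\\
-\tfrac23V_K\leq P_K-1-Y_K\leq e^{Y_K}-1-Y_K\leq\tfrac12Y_K^2\,e^{Y_K^+},\label{e_p2}\\
|P_K-1|\leq\Bigl(|Y_K|+\sqrt{\tfrac23V_K}\Bigr)\,e^{Y_K^+}.\label{e_p1}
\end{gather}
\end{lemma}

\begin{proof}
For $|t|\leq 1/4$ we have $t-\frac23t^2\leq\ln(1+t)\leq t$, which gives (\ref{e_p0}). Then (\ref{e_p2}) follows from
$e^t\geq 1+t$ and Taylor's theorem. For (\ref{e_p1}) use $P_K-1\leq|Y_K|e^{Y_K^+}$, and
$1-P_K\leq\min\{1,|Y_K|+\frac23V_K\}$ together with $\min\{1,t\}\leq\sqrt{t}$.
\end{proof}

\subsection{Dependence among roundoffs}\label{s_dep}
The following property is known in the theory of orthogonal series as $r$-multiplicativity \cite{Kar2}.

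\begin{definition}\label{d_order}
The roundoffs are \emph{uncorrelated of order $r$} if
\[
\E[\rho_{i_1}\cdots\rho_{i_j}]=0\qquad\text{for all }i_1<\cdots<i_j\text{ and }1\leq j\leq r.
\]
\end{definition}

Mean independence, $\E[\rho_i\,|\,\rho_1,\ldots,\rho_{i-1}]=0$, implies Definition~\ref{d_order} for every $r$,
as one sees by conditioning on the predecessors of $\rho_{i_j}$. Zero-mean roundoffs that are $r$-wise independent are
uncorrelated of order $r$, even if a few of them determine all others.

\begin{remark}[Order one]\label{r_order1}
In the 2019 preprint \cite{IZ}, the hypothesis of (\ref{e_iz}) is written as $\E[\rho_i]=0$, but the proof uses
mean independence. Zero means alone do not suffice. Take $\vx=\vy=(1,0,\ldots,0)^T$, and let all $\delta_k$
equal $u$ times one common random sign. Then $|Z|\geq1-(1-u)^n$ always, which is about $nu$ when $nu$ is small.
\end{remark}

\section{Probabilistic roundoff error bound, assuming order four or higher}\label{s_four}
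A deterministic bound (Section~\ref{s_det}) identifies four quantities that control the error. Their moments
give the probabilistic bound (Section~\ref{s_prob}), which we then specialize (Section~\ref{s_simple}).

\subsection{A motivating deterministic bound}\label{s_det}
For an interval of integers $I\subseteq\{1,\ldots,n\}$, let $Z_I$ be the expression (\ref{e_z1}) with both $k$
and $j$ restricted to $I$. Its linear and quadratic parts are
\begin{align*}
X_I&\equiv\sum_{k\in I}(s_k\delta_k+p_k\theta_k),\\
Q_I&\equiv\sum_{k\in I}p_k\theta_k\delta_k+\sum_{k,j\in I,\ k<j}(s_k\delta_k+p_k\theta_k)\,\delta_j.
\end{align*}
For $I=\{1,\ldots,n\}$ we omit the subscript, so that $X=\va^T\vrho$.

A \emph{split of level $l\geq 0$} is a pair of adjacent intervals
\[
J=\{b+1,\ldots,b+2^l\},\qquad K=\{b+2^l+1,\ldots,\min\{b+2^{l+1},n\}\},
\]
where $b\geq0$ is a multiple of $2^{l+1}$ and $b+2^l<n$. The splits are the interior nodes of a binary tree
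with root $\{1,\ldots,n\}$ and with singletons as leaves. Splits of the same level are disjoint, and $|K|\leq|J|$.

The next lemma bounds all terms of degree three and higher by linear and quadratic forms. The idea that
two levels of iterated sums control a recursion comes from Lyons' theory of rough paths \cite{Lyons}.

\begin{lemma}[Deterministic version of Theorem~\ref{t_main}]\label{l_det}
The forward error is bounded by
\[
|Z|\leq|X|+|Q|+e^M\,W,
\]
where $M\equiv\max_{0\leq i\leq n}T_i$ and, with a sum over all splits,
\[
W\equiv\sum_{(J,K)}\left[|X_J|\left(\tfrac12Y_K^2+\tfrac23u^2|K|\right)
+|Q_J|\Bigl(|Y_K|+u\sqrt{\tfrac23|K|}\Bigr)\right].
\]
\end{lemma}

\begin{proof}
The remainder $R_I\equiv Z_I-X_I-Q_I$ vanishes for singletons. For a split,
\[
Z_{J\cup K}=Z_JP_K+Z_K,\qquad X_{J\cup K}=X_J+X_K,\qquad Q_{J\cup K}=Q_J+Q_K+X_JY_K.
\]
Hence
\[
R_{J\cup K}=R_JP_K+R_K+D_{J,K},\qquad D_{J,K}\equiv X_J(P_K-1-Y_K)+Q_J(P_K-1).
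\]
Let $I'\equiv\{j:\max I<j\leq n\}$. Since $(J\cup K)'=K'$ and $P_{J'}=P_KP_{K'}$,
\[
R_{J\cup K}P_{(J\cup K)'}=R_JP_{J'}+R_KP_{K'}+D_{J,K}P_{K'}.
\]
Applying this from the root down to the leaves gives
\[
Z-X-Q=\sum_{(J,K)}D_{J,K}P_{K'}.
\]
Bound $|D_{J,K}|$ with (\ref{e_p2}), (\ref{e_p1}) and $V_K\leq u^2|K|$. This leaves the factor
$e^{Y_K^+}P_{K'}$, which by (\ref{e_p0}) is at most $\exp(\max\{Y_{K'},Y_{J'}\})\leq e^M$.
\end{proof}

\subsection{Probabilistic forward error bound}\label{s_prob}
Let $r$ be a positive multiple of~4, write $\|U\|_{L^q}\equiv(\E|U|^q)^{1/q}$, and let
\[
g\equiv\left((r-1)!!\right)^{1/r}=\left(1\cdot3\cdots(r-1)\right)^{1/r}\geq3^{1/4}
\]
be the $L^r$ norm of a standard normal variable. The next lemma combines standard moment estimates with
a comparison to random signs as in \cite{Kar1,Kar2}. We include the proof to obtain the constants.

\begin{lemma}\label{l_mom}
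Let the roundoffs be uncorrelated of order $r$, a positive multiple of 4. Then, for real coefficients $v_i$ and $v_{ij}$,
\[
\Bigl\|\sum_iv_i\rho_i\Bigr\|_{L^r}\leq gu\sqrt{\sum_iv_i^2},\qquad
\Bigl\|\sum_{i<j}v_{ij}\rho_i\rho_j\Bigr\|_{L^{r/2}}\leq g^2u^2\sqrt{\frac12\sum_{i<j}v_{ij}^2}.
\]
\end{lemma}

\begin{proof}
Given $\vrho$, draw conditionally independent signs $\zeta_i$ with $\E[\zeta_i\,|\,\vrho]=\rho_i/u$.
Then $f(\vrho)=\E[f(u\vzeta)\,|\,\vrho]$ for every multilinear polynomial $f$. In particular, nonempty products of
at most $r$ distinct $\zeta_i$ have zero mean.

Let $f$ be the linear form and $q=r$, or the quadratic form and $q=r/2$. In both cases $q$ is even,
and Jensen's inequality gives $\E[f(\vrho)^q]\leq\E[f(u\vzeta)^q]$. Since $f^q$ has degree at most $r$ and $\zeta_i^2=1$,
the right side has the same value as for independent symmetric signs. Expand the power. No term decreases
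in expectation if the coefficients are replaced by their absolute values, and the signs by independent standard
normal variables $\Gamma_i$. This proves the first bound.

For the second, $\sum_{i<j}|v_{ij}|\Gamma_i\Gamma_j$ is distributed as $\sum_i\beta_i\Gamma_i^2$, with eigenvalues
that satisfy $\sum_i\beta_i=0$ and $\sum_i\beta_i^2=\frac12\sum_{i<j}v_{ij}^2\equiv\beta^2$, $\beta\geq0$.
Its $k$th cumulant is $2^{k-1}(k-1)!\sum_i\beta_i^k$. For every $k\geq1$ this is bounded in magnitude by
$2^{k-1}(k-1)!\,\beta^k$, the $k$th cumulant of $\beta\Gamma_1^2$. Moments are polynomials in the cumulants with
non-negative coefficients. So the moment of order $r/2$ is at most $\E[(\beta\Gamma_1^2)^{r/2}]=\beta^{r/2}g^r$.
\end{proof}

\begin{lemma}\label{l_four}
Let the roundoffs be uncorrelated of order $r$, a positive multiple of 4. Then the quantities in Lemma~\ref{l_det} satisfy
\begin{align*}
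\|X\|_{L^r}&\leq gu\,\|\va\|_2, & \|Q\|_{L^{r/2}}&\leq g^2u^2\sqrt{n/2}\,\|\va\|_2,\\
\|W\|_{L^{r/3}}&\leq5g^3u^3n\,\|\va\|_2, & \|M\|_{L^r}&\leq6.3\,gu\sqrt{n}.
\end{align*}
\end{lemma}

\begin{proof}
Let $A_I$ be the two-norm of the elements of $\va$ that occur as coefficients in $X_I$. The monomials in $Q_I$ are
distinct, and each of these elements multiplies at most $|I|$ of them. Lemma~\ref{l_mom} gives
\[
\|X_I\|_{L^r}\leq guA_I,\qquad\|Q_I\|_{L^{r/2}}\leq g^2u^2A_I\sqrt{|I|/2},\qquad\|Y_I\|_{L^r}\leq gu\sqrt{|I|},
\]
which includes the first two claims.

By H\"{o}lder's inequality, $g\geq3^{1/4}$ and $|K|\leq|J|$, the $L^{r/3}$ norm of the summand of $W$ for the split $(J,K)$ is at most
\[
g^3u^3A_J\left[\Bigl(\frac12+\frac{2}{3g^2}\Bigr)|K|
+\Bigl(1+\frac{\sqrt{2/3}}{g}\Bigr)\sqrt{\frac{|J||K|}{2}}\right]
\leq2.04\,g^3u^3A_J\sqrt{|J||K|}.
\]
The splits of level $l$ satisfy $|J|=2^l$, $\sum A_J^2\leq\|\va\|_2^2$ and $\sum|K|\leq n/2$.
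Since $r/3\geq1$, the triangle and Cauchy--Schwarz inequalities imply
\[
\|W\|_{L^{r/3}}\leq2.04\,g^3u^3\,\|\va\|_2\sqrt{\frac n2}\sum_{2^l<n}2^{l/2}
\leq\frac{2.04}{\sqrt2-1}\,g^3u^3n\,\|\va\|_2,
\]
and the constant is less than 5.

The binary expansion of $i$ represents $T_i$ as a sum of increments $T_{j2^l}-T_{(j-1)2^l}$ with $1\leq j\leq n/2^l$,
at most one for each $l$. For fixed $l$, the largest magnitude among these increments has $L^r$ norm at most
$(n/2^l)^{1/r}gu\,2^{l/2}\leq gu\,n^{1/4}2^{l/4}$. Since $M\geq T_0=0$, summing over $2^l\leq n$ gives
$\|M\|_{L^r}\leq gu\sqrt{n}/(1-2^{-1/4})\leq6.3\,gu\sqrt{n}$.
\end{proof}

Our main bound has two parameters, as in \cite{HI}. The first one, $\lambda$, governs the first order term,
and the second one, $\mu$, governs the rest.

\begin{theorem}\label{t_main}
Let the roundoffs in Table~\ref{tab_model} be bounded in magnitude by $u\leq1/4$, and be uncorrelated of order $r$,
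a positive multiple of 4.

Then for any $\lambda,\mu>0$, with probability at least $1-(r-1)!!\,\left(\lambda^{-r}+3\mu^{-r}\right)$,
\[
\relerr\leq\frac{\|\va\|_2}{|\vx^T\vy|}\,u\left(\lambda+\mu\,\phi(\mu\sqrt{n}\,u)\right),
\qquad\phi(t)\equiv\frac{t}{\sqrt2}+5t^2e^{6.3\,t}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l_four} and Markov's inequality, $|X|\leq\lambda u\|\va\|_2$ fails with probability at most $(g/\lambda)^r$.
Likewise, each of
\[
|Q|\leq\mu^2u^2\sqrt{n/2}\,\|\va\|_2,\qquad W\leq5\mu^3u^3n\,\|\va\|_2,\qquad M\leq6.3\,\mu u\sqrt{n}
\]
fails with probability at most $(g/\mu)^r$. Insert the four bounds into Lemma~\ref{l_det}.
\end{proof}

If the multiplications are exact, as in summation, then the elements $p_2,\ldots,p_n$ of $\va$ can be replaced by zero,
because they enter (\ref{e_z1}) only through $p_k\theta_k$.

\subsection{Simpler forward error bounds}\label{s_simple}
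The first corollary matches the order to the failure probability, and recovers the factor $\lambda$ in (\ref{e_iz}).

\begin{corollary}\label{c_gauss}
Let $0<\eta\leq0.09$ and $\lambda\equiv\sqrt{2\ln(2/\eta)}$. Let the roundoffs be uncorrelated of order $r$, where $r$ is
the multiple of 4 with $\lambda^2-2<r\leq\lambda^2+2$.

Then, with probability at least $1-\eta$,
\[
\relerr\leq\frac{\|\va\|_2}{|\vx^T\vy|}\,\lambda u\left(1+\sqrt2\,z+15z^2e^{9z}\right),\qquad z\equiv\lambda\sqrt{n}\,u.
\]
\end{corollary}

\begin{proof}
The bound follows from Theorem~\ref{t_main} with $\mu=\sqrt2\,\lambda$. As for the probability, set
$\ell\equiv\ln(2/\eta)>3$ and $k\equiv r/2$, so that $|k-\ell|\leq1$ and $k\geq4$.
Stirling's formula gives $(r-1)!!\leq\sqrt2\,(2k/e)^k$, and Taylor's theorem gives
\[
k\ln(k/\ell)-k+\ell\leq\frac{(k-\ell)^2}{2\min\{k,\ell\}}\leq\frac16.
\]
Thus the failure probability is at most
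\[
\left(1+3\cdot2^{-k}\right)\sqrt2\left(\frac{k}{e\ell}\right)^k
\leq\frac{19}{16}\,\sqrt2\,e^{1/6}\,e^{-\ell}<2e^{-\ell}=\eta.
\]
\end{proof}

The second corollary holds for a fixed order and any failure probability.

\begin{corollary}\label{c_simple}
Let the roundoffs be uncorrelated of order $r$, a positive multiple of 4.

Then for any $0<\eta<1$, with probability at least $1-\eta$,
\[
\relerr\leq\frac{|\vx|^T|\vy|}{|\vx^T\vy|}\left(\exp\left(9\,\eta^{-1/r}\sqrt{rn}\,u\right)-1\right).
\]
\end{corollary}

\begin{proof}
Set $\lambda=\mu=\sqrt{r}\,\eta^{-1/r}$ in Theorem~\ref{t_main}. The failure probability is at most $\eta$ because
$4(r-1)!!\leq r^{r/2}$. With $z\equiv\lambda\sqrt{n}\,u$, (\ref{e_norms}) implies
\[
\frac{|Z|}{|\vx|^T|\vy|}\leq z+\frac{z^2}{\sqrt2}+5z^3e^{6.3z}
\leq\left(e^{6.3z}-1\right)+\left(e^{2.7z}-1\right)e^{6.3z}=e^{9z}-1,
\]
where we used $e^t-1\geq t^3/3$ for $t\geq0$.
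\end{proof}

\begin{remark}[Comparison]\label{r_comp1}
Corollary~\ref{c_gauss} applies in particular to mean-independent roundoffs. It relates to earlier bounds as follows.
\begin{enumerate}
\item For $\eta=10^{-16}$, the value used in \cite{IZ}, order $r=76$ suffices for every $n$.
Nothing is assumed about products of more than 76 roundoffs.
\item The amplifier $\|\va\|_2$ never exceeds $\|\tilde{\vc}\|_2$ in (\ref{e_iz}). For $p_k=(-1)^k$ it is
smaller by a factor of order at least $n$.
\item The last bound in (\ref{e_iz}) exceeds its first order term by the factor $\sqrt{\gamma_{2n}/(2nu)}$.
For $n=10^8$, $u=2^{-24}$ and $\eta=10^{-16}$, this factor is larger than 100, while the one in
Corollary~\ref{c_gauss} is smaller than $1.01$.
\item Hallman and Ipsen \cite[Corollary 2.14]{HI} already have signed partial sums, under mean independence.
For sequential summation, their higher order factor is
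\[
1+\sqrt2\,\hat{z}\,e^{\hat{z}^2},\qquad\hat{z}\equiv\sqrt{2\ln(2n/\eta')}\,\sqrt{n-1}\,u,
\]
with an additional failure probability $\eta'$. If $n\to\infty$ while $\sqrt{n}\,u$ and the failure probabilities are fixed,
then their factor is unbounded and ours is constant. On the other hand, their result covers all summation trees,
and our constants beyond second order are larger.
\end{enumerate}
\end{remark}

\section{Probabilistic roundoff error bound for arbitrary roundoffs}\label{s_general}
Now the roundoffs may have any joint distribution. We bound the sums $T_i$ on coarse grids (Section~\ref{s_grid}),
and deduce the forward error bound (Section~\ref{s_prob2}).

The distribution enters only through
\[
\sigma^2\equiv\left\|\E[\vrho\vrho^T]\right\|_2,\qquad\text{so that}\qquad
\E[(\vv^T\vrho)^2]\leq\sigma^2\|\vv\|_2^2\quad\text{for all }\vv.
\]
Roundoffs that are uncorrelated of order two have $\sigma\leq u$. We also need
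\begin{equation}\label{e_Lambda}
\Lambda\equiv\text{the smallest positive integer with }2nu\leq4^{2^{\Lambda}}.
\end{equation}
Up to absolute constant factors, $\Lambda$ equals $\ln\ln(nu+3)$. If $nu\leq8$ then $\Lambda=1$.

\subsection{Sums of roundoffs on coarse grids}\label{s_grid}
For an integer $i\geq1$, let $[i]_l$ be the integer obtained by keeping the $l$ leading binary digits of $i$ and
setting the others to zero. Thus $[i]_0=0$ and
\begin{equation}\label{e_chop}
0\leq i-[i]_l\leq2^{1-l}\,i.
\end{equation}
The following is the Rademacher--Menshov argument \cite{KS}, adapted to these grids.

\begin{lemma}\label{l_rm}
For $l\geq1$ we have $\E\bigl[\max_{1\leq i\leq n}T_{[i]_l}^2\bigr]\leq l(l+1)\,n\sigma^2$.
\end{lemma}

\begin{proof}
For $1\leq t\leq l$, let $\mathcal{I}_t$ be the set of nonempty intervals $([i]_{t-1},[i]_t]$, $1\leq i\leq n$.
The members of $\mathcal{I}_1$ have the form $(0,2^d]$, and total length at most $2n$.
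For $t\geq2$, a member with left endpoint $b\in[2^d,2^{d+1})$ has length $2^{d+1-t}$, and $b$ is a multiple of $2^{d+2-t}$.
So the members of $\mathcal{I}_t$ are disjoint, and have total length at most $n$.
Telescoping and the Cauchy--Schwarz inequality give
\[
\max_iT_{[i]_l}^2\leq l\sum_{t=1}^l\ \sum_{(b,b']\in\mathcal{I}_t}(T_{b'}-T_b)^2.
\]
Now use $\E[(T_{b'}-T_b)^2]\leq\sigma^2(b'-b)$.
\end{proof}

A bound on all $T_i$ at once would cost a factor $(\ln n)^2$ in the failure probability.
Instead we use only $\Lambda$ grids, and tolerate larger sums on the finer ones.

\begin{lemma}\label{l_good}
There is an event $\mathcal{G}$ with $\Pr[\mathcal{G}]\geq1-20\Lambda n\sigma^2$, whose indicator satisfies
\[
\E\left[1_{\mathcal{G}}\,|Z-\va^T\vrho|\right]\leq8\sigma^2\|\vc\|_1.
\]
\end{lemma}

\begin{proof}
Set $l_j\equiv2^{j+2}$, and let $\mathcal{G}$ be the event that
\[
T_{[i]_{l_j}}\leq2^j\qquad\text{for all }1\leq i\leq n\text{ and }0\leq j\leq\Lambda-1.
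\]
By Lemma~\ref{l_rm}, each $j$ contributes a failure probability of at most $4^{-j}l_j(l_j+1)n\sigma^2\leq20n\sigma^2$.

Fix $i$. On $\mathcal{G}$, the finest grid together with (\ref{e_Lambda}) and (\ref{e_chop}) gives
\[
T_i\leq2^{\Lambda-1}+2nu\,4^{-2^{\Lambda}}\leq2^{\Lambda-1}+1.
\]
For $0\leq j\leq\Lambda-1$, Markov's inequality and (\ref{e_chop}) give
\[
\Pr\left[\mathcal{G}\text{ and }T_i>2^j+1\right]\leq\Pr\left[T_i-T_{[i]_{l_j}}>1\right]\leq2\sigma^2i\,16^{-2^j}.
\]
The function $e^t-1-t$ is at most $1.1\,t^2$ for $t\leq2$, and at most $e^t$ for $t\geq0$.
Distinguishing the ranges $T_i\leq2$ and $2^j+1<T_i\leq2^{j+1}+1$ shows
\[
\E\left[1_{\mathcal{G}}\left(e^{T_i}-1-T_i\right)\right]
\leq\sigma^2i\,\Bigl(1.1+2e\sum_{j\geq0}(e^2/16)^{2^j}\Bigr)\leq5.1\,\sigma^2i.
\]

Now let $K=\{k,\ldots,n\}$ and $i=n-k+1$, so that $Y_K=T_i$ and $\E[V_K]\leq\sigma^2i$. By (\ref{e_p2}),
$\E[1_{\mathcal{G}}|P_K-1-T_i|]\leq6\sigma^2i$. From (\ref{e_z2}) follows $Z-\va^T\vrho=\sum_kp_kU_k$, where
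\[
U_k\equiv(1+\theta_k)P_K-1-\theta_k-T_i=(1+\theta_k)(P_K-1-T_i)+\theta_kT_i.
\]
On $\mathcal{G}$, the first summand contributes at most $7.5\,\sigma^2i\leq7.5\,\sigma^2n_k$ to the mean of $|U_k|$.
The second one vanishes for $k=1$. For $k\geq2$ it satisfies $\E|\theta_kT_i|\leq\sigma^2\sqrt{i}\leq\sigma^2n_k/2$,
since $n_k=i+1$. Thus $\E[1_{\mathcal{G}}|U_k|]\leq8\sigma^2n_k$, and (\ref{e_norms}) completes the proof.
\end{proof}

\subsection{Probabilistic forward error bound}\label{s_prob2}
Two applications of Markov's inequality turn Lemma~\ref{l_good} into an error bound.

\begin{theorem}\label{t_general}
Let the roundoffs in Table~\ref{tab_model} be any random variables bounded in magnitude by $u\leq1/4$.
Let $\sigma^2=\|\E[\vrho\vrho^T]\|_2$, and let $\Lambda$ be as in (\ref{e_Lambda}).

Then for any $\lambda,\mu>0$, with probability at least $1-\lambda^{-2}-\mu^{-2}-20\Lambda n\sigma^2$,
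\[
\relerr\leq\frac{\lambda\sigma\|\va\|_2+8\mu^2\sigma^2\|\vc\|_1}{|\vx^T\vy|}
\leq\frac{\|\vc\|_2}{|\vx^T\vy|}\,\sigma\left(\lambda+12\mu^2\sqrt{n}\,\sigma\right).
\]
Moreover, for any $0<\epsilon\leq1$,
\begin{equation}\label{e_tail}
\Pr\left[\,|Z|\geq\epsilon\,|\vx|^T|\vy|\,\right]\leq20\,n\sigma^2\left(\epsilon^{-2}+\Lambda\right).
\end{equation}
\end{theorem}

\begin{proof}
The case $\sigma=0$ is trivial. Otherwise Lemma~\ref{l_good} implies, for $t_1,t_2>0$,
\[
\Pr\left[|Z|\geq t_1+t_2\right]\leq\frac{\sigma^2\|\va\|_2^2}{t_1^2}+\frac{8\sigma^2\|\vc\|_1}{t_2}+20\Lambda n\sigma^2.
\]
For the first claim, take $t_1=\lambda\sigma\|\va\|_2$ and $t_2=8\mu^2\sigma^2\|\vc\|_1$, and use
$\|\vc\|_1\leq\sqrt{2n}\,\|\vc\|_2$. For the second, take $t_1=t_2=\epsilon|\vx|^T|\vy|/2$, and use
(\ref{e_norms}) and $4\epsilon^{-2}+16\epsilon^{-1}\leq20\epsilon^{-2}$.
\end{proof}

\begin{remark}[Comparison]\label{r_comp2}
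\begin{enumerate}
\item The variance bound in \cite[Theorem 3.2]{ESOP} gives the probability $((1+u^2)^n-1)/\epsilon^2$ in (\ref{e_tail}).
Its proof uses mean independence, because the variance of $Z$ involves moments of the roundoffs up to order $2n$.
For merely uncorrelated roundoffs, (\ref{e_tail}) loses only a constant factor and the term $\Lambda nu^2$.
\item Theorem~\ref{t_general} accommodates the bias contemplated in \cite[Section 6]{IZ}.
If $|\E[\rho_i]|\leq\beta$ and $\sum_j|\mathrm{Cov}(\rho_i,\rho_j)|\leq Cu^2$ for all $i$, then
$\sigma^2\leq Cu^2+2n\beta^2$. The error scale $\sqrt{n}\,\sigma$ is then at most $\sqrt{Cn}\,u+\sqrt2\,n\beta$.
This has the same form as the bounds in \cite{BD,EFFM}, but requires neither independence nor conditional means.
\end{enumerate}
\end{remark}

\section{Tightness of the bounds}\label{s_low}
We construct roundoffs that match the bounds for order $r$ (Section~\ref{s_low1}), and roundoffs that match
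the bound for order two (Section~\ref{s_low2}). Both constructions use
\begin{equation}\label{e_log}
\ln(1+t)\geq\tfrac56\,t,\qquad0\leq t\leq\tfrac14.
\end{equation}

\subsection{Order versus failure probability}\label{s_low1}
A prescribed vector of roundoffs can be hidden inside a distribution that is uncorrelated of order $r$.
The argument, separation combined with hypercontractivity, follows \cite{AH,OZ}. It uses
Bonami's lemma \cite[Section 9.1]{OD}: A multilinear polynomial $f$ of degree at most $r$ in independent
symmetric signs satisfies $\E[f^4]\leq9^r(\E[f^2])^2$.

\begin{lemma}\label{l_hide1}
Let $r\geq1$, $\vv\in[-1,1]^{2n-1}$ and $\lambda\geq\max\{\|\vv\|_2,\sqrt{r}\}$. Then there are roundoffs,
uncorrelated of order $r$, with
\[
\Pr[\vrho=u\vv]>\frac13\left(\frac{\sqrt{r}}{5\lambda}\right)^r.
\]
\end{lemma}

\begin{proof}
Let $\chi(\vv)$ be the vector of all products $v_{i_1}\cdots v_{i_j}$ with $i_1<\cdots<i_j$ and $1\leq j\leq r$. Then
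\[
\|\chi(\vv)\|_2^2\leq\sum_{j=1}^r\frac{\lambda^{2j}}{j!}
\leq\Bigl(\frac{\lambda^2}{r}\Bigr)^r\sum_{j=1}^r\frac{r^j}{j!}\leq\Bigl(\frac{e\lambda^2}{r}\Bigr)^r.
\]
For a unit vector $\mathbf{w}$ and independent symmetric signs $\vzeta$, the polynomial $f=\mathbf{w}^T\chi(\vzeta)$
has mean 0 and variance 1. H\"{o}lder's inequality $1\leq(\E|f|)^{2/3}(\E[f^4])^{1/3}$ and Bonami's lemma give
$\E|f|\geq3^{-r}$. Hence $\max f\geq\frac12\E|f|\geq\frac123^{-r}$. Since this holds for every $\mathbf{w}$,
the convex hull of the points $\chi(\vzeta)$ contains the ball of radius $\frac123^{-r}$ about the origin.

Set $\kappa\equiv\frac12(\sqrt{r}/(5\lambda))^r\leq\frac1{10}$. The ball contains $-\kappa\chi(\vv)$, because $3\sqrt{e}<5$.
So there is a random sign vector $\vzeta'$ with $\E[\chi(\vzeta')]=-\kappa\chi(\vv)$.
Let $\vrho=u\vv$ with probability $\kappa/(1+\kappa)>2\kappa/3$, and $\vrho=u\vzeta'$ otherwise. Then $\E[\chi(\vrho/u)]=0$.
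\end{proof}

\begin{theorem}\label{t_low1}
Let $r\geq1$ and $\lambda\geq\sqrt{r}$. In each case below there are roundoffs, uncorrelated of order $r$,
for which the inequality holds with probability larger than $\frac13(\sqrt{r}/(5\lambda))^r$.
\begin{enumerate}
\item If $\vx$ and $\vy$ are any vectors with $\lambda\|\va\|_\infty\leq\|\va\|_2$, then
\[
Z\geq\|\va\|_2\,\lambda u\left(1-\lambda\sqrt{n}\,u\right).
\]
\item If $n\geq\lambda^2$ and $\vx=\vy=(1,0,\ldots,0)^T$, then
\[
Z\geq|\vx|^T|\vy|\left(\exp\left(\tfrac56\lambda\sqrt{n}\,u\right)-1\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case apply Lemma~\ref{l_hide1} to $\vv=\lambda\va/\|\va\|_2$. If $\vrho=u\vv$, then the terms
$s_k\delta_k$ and $p_k\theta_k$ in (\ref{e_z1}) are non-negative and add up to $\lambda u\|\va\|_2$.
Each is multiplied by a product that is at least $1-\sum_j|\delta_j|\geq1-\lambda\sqrt{n}\,u$.

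In the second case choose $\vv$ so that $\vrho=u\vv$ means $\delta_k=\lambda u/\sqrt{n}$ and $\theta_k=0$ for all $k$.
Then $Z=(1+\lambda u/\sqrt{n})^n-1$, and (\ref{e_log}) applies.
\end{proof}

\begin{remark}[Comparison]\label{r_comp3}
\begin{enumerate}
\item Let $r\geq4$, $\eta\leq5^{-r}/3$, $\lambda=\frac15\sqrt{r}\,(3\eta)^{-1/r}$ and $n\geq\lambda^2$.
The second case shows that Corollary~\ref{c_simple} becomes false if the constant 9 is replaced by $1/8$.
So the factor $\eta^{-1/r}\sqrt{r}$ and the exponential are both necessary.
\item The order in Corollary~\ref{c_gauss} is optimal up to a constant factor. Fix $C>0$, and let $\eta\to0$,
$r=o(\ln(1/\eta))$, $\lambda=C\sqrt{\ln(1/\eta)}$ and $n\geq\lambda^2$. Then the probability in Theorem~\ref{t_low1} is
$\eta^{o(1)}$, which eventually exceeds $\eta$.
\end{enumerate}
\end{remark}

\subsection{Orders two and three}\label{s_low2}
We show that both terms in (\ref{e_tail}) are necessary, even at order three. The multiplications are exact here,
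$\theta_k=0$, and we write $\vdelta\equiv(\delta_1,\ldots,\delta_n)^T$.
The next lemma cancels correlations by means of Krivine's sine transformation \cite{Kri}.

\begin{lemma}\label{l_hide2}
Let $\vxi$ be a random vector in $[-u,u]^n$ with $\|\E[\vxi\vxi^T]\|_2\leq u^2$. Then there are roundoffs $\vdelta$,
uncorrelated of order three, with $\Pr[\vdelta\in\mathcal{B}]\geq\frac16\Pr[\vxi\in\mathcal{B}]$ for every Borel set $\mathcal{B}$.
\end{lemma}

\begin{proof}
Let $C$ be the off-diagonal part of $\E[\vxi\vxi^T]/u^2$. It is the difference of two positive semidefinite matrices of norm
at most 1, so $\|C\|_2\leq1$. The two-norm is submultiplicative for Hadamard products \cite[Theorem 5.5.1]{HJ}.
By the sine series, the matrix with elements $\sin(\pi C_{jk}/4)$ therefore has norm at most $\sinh(\pi/4)<1$.
Subtracting it from the identity gives a positive definite matrix $H$ with unit diagonal.

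Let $\vzeta$ contain the signs of a centered normal vector with covariance $H$. The arcsine formula for
signs of normal variables gives
\[
\E[\zeta_j\zeta_k]=\tfrac2\pi\arcsin H_{jk}=-\tfrac12C_{jk},\qquad j\neq k.
\]
Select $\vxi$ with probability $1/3$ and $u\vzeta$ with probability $2/3$. This cancels all mixed second moments.
Multiply the result by a single independent symmetric sign, which cancels all odd moments, and call it $\vdelta$.
\end{proof}

\begin{theorem}\label{t_low2}
Let $u\leq1/4$, $0<\epsilon\leq\min\{1,nu\}$ and $r\in\{2,3\}$. Let $\eta_*$ be the supremum of
$\Pr[\,|Z|\geq\epsilon\,|\vx|^T|\vy|\,]$ over all $\vx,\vy\in\real^n$ with $\vx^T\vy\neq0$, and all roundoffs that are
bounded in magnitude by $u$ and uncorrelated of order $r$.

Then, with $\Lambda$ as in (\ref{e_Lambda}),
\[
10^{-6}\,\min\{1,B\}\leq\eta_*\leq20\,\min\{1,B\},\qquad B\equiv nu^2\left(\epsilon^{-2}+\Lambda\right).
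\]
\end{theorem}

\begin{proof}
The upper bound follows from (\ref{e_tail}). For the lower bound we apply Lemma~\ref{l_hide2} to one of two vectors $\vxi$.

\textit{Case 1: $\Lambda\leq3\epsilon^{-2}$.}
Let all elements of $\vxi$ equal $\epsilon/n\leq u$ with probability $q\equiv\min\{1,nu^2\epsilon^{-2}\}$,
and let $\vxi=0$ otherwise. Then $\|\E[\vxi\vxi^T]\|_2=q\epsilon^2/n\leq u^2$.
For $\vx=\vy=(1,0,\ldots,0)^T$, the nonzero outcome produces $Z=(1+\epsilon/n)^n-1\geq\epsilon$.
Thus $\eta_*\geq q/6\geq\min\{1,B\}/24$.

\textit{Case 2: $\Lambda>3\epsilon^{-2}$.}
Then $L\equiv\Lambda-1\geq3$. We cut a discrete Hilbert kernel, the classical source of lower bounds
for orthogonal series \cite{KS}, into $L$ bands. Each band alone will ruin the sum.

\textit{The bands.}
The minimality of $\Lambda$ implies $2nu>4^{2^L}\geq256\cdot2^{2^L}$. Choose $N=2^{\nu}$ with $n/6<N\leq n/3$.
For $0\leq j\leq L-1$, band $j$ consists of the $2^j$ integers $l$ with $\nu-2^{j+1}<l\leq\nu-2^j$.
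The bands are disjoint, and the smallest value of $2^l$ in band $j$ is
\[
w_j\equiv2N\,4^{-2^j}\geq\frac n3\,2^{-2^L}>\frac3u.
\]
For integers $t$ define
\[
h_j(t)\equiv\begin{cases}-\mathrm{sign}(t)\,2^{-l}&\text{if }2^l\leq|t|<2^{l+1}\text{ for some }l\text{ in band }j,\\
0&\text{otherwise.}\end{cases}
\]
Then $h_j$ is supported on $w_j\leq|t|<N$, and satisfies $3|h_j|\leq u$ and $\sum_{t<0}h_j(t)=2^j$.

For $0<\alpha\leq\pi$, the bound $|\sin t\alpha|\leq t\alpha$ and the geometric sum formula give
\[
2^{1-l}\,\Bigl|\sum_{2^l\leq t<2^{l+1}}\sin t\alpha\Bigr|\leq\min\Bigl\{3\cdot2^l\alpha,\ \frac{2\pi}{2^l\alpha}\Bigr\}.
\]
Sum over $l$, using the first bound if $2^l\alpha\leq3/2$ and the second one otherwise. Since $h_j$ is odd,
the Fourier transforms $\hat{h}_j(\alpha)\equiv\sum_th_j(t)e^{\mathrm{i}t\alpha}$ satisfy
\begin{equation}\label{e_fourier}
\sum_{j=0}^{L-1}|\hat{h}_j(\alpha)|\leq9+\frac{8\pi}{3}<18,\qquad|\alpha|\leq\pi.
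\end{equation}

\textit{The random vector.}
Set $q\equiv\min\{1/L,\,nu^2/18000\}$. With probability $1-qL$ let $\vxi=0$. Otherwise draw a band $j$ and a
position $\omega\in\{N+1,\ldots,2N\}$ uniformly and independently, and set
\[
\xi_{n+1-i}\equiv3\,h_j(i-\omega),\qquad1\leq i\leq n.
\]
This range of $i$ contains the whole support of $h_j(\cdot-\omega)$. For $\vv\in\real^n$,
Parseval's identity and (\ref{e_fourier}) imply
\[
\E[(\vv^T\vxi)^2]\leq\frac{9q}{N}\sum_{j=0}^{L-1}\sum_{\omega\in\mathbb{Z}}
\Bigl(\sum_{i=1}^nv_{n+1-i}\,h_j(i-\omega)\Bigr)^2
\leq\frac{9\cdot18^2\,q}{N}\,\|\vv\|_2^2\leq u^2\|\vv\|_2^2.
\]
So Lemma~\ref{l_hide2} applies.

\textit{The error.}
Let $\vx=\vy=(1,\ldots,1)^T$, and let $\vdelta$ equal a nonzero outcome of $\vxi$. By (\ref{e_z2}),
$\hs_n=\sum_{i=1}^n\prod_{k=n-i+1}^n(1+\delta_k)$, and all summands are positive.
For the $2w_j$ indices $\omega-w_j\leq i<\omega+w_j$, the roundoffs in the product are non-negative
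and add up to $3\cdot2^j$. With (\ref{e_log}) this gives
\[
\hs_n\geq2w_j\exp\left(\tfrac52\,2^j\right)=4N\left(e^{5/2}/4\right)^{2^j}\geq12N>2n.
\]
Hence $Z>n=|\vx|^T|\vy|$. At last, $L\geq\frac34\Lambda$ and $\Lambda nu^2\geq\frac34B$ imply
$\eta_*\geq qL/6\geq\frac16\min\{1,B/32000\}$.
\end{proof}

\begin{remark}[Comparison of orders three and four]\label{r_comp4}
Consider a sequence of pairs $(n,u)$ with $nu^2\to0$. Say that Wilkinson's rule holds if
$|Z|/(\sqrt{n}\,u\,|\vx|^T|\vy|)$ is bounded in probability, uniformly over all inputs and all admissible roundoffs.
\begin{enumerate}
\item At order four the rule always holds, by Corollary~\ref{c_simple}.
\item At orders two and three it holds if and only if $\Lambda nu^2\to0$. Sufficiency follows from
Theorem~\ref{t_general}. If $\Lambda nu^2$ stays away from zero along a subsequence, then $nu\to\infty$ there,
and Theorem~\ref{t_low2} with $\epsilon=1$ gives $|Z|\geq|\vx|^T|\vy|$ with a probability that stays away from zero.
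\end{enumerate}
For instance, if $n\approx u^{-2}/\ln\ln(1/u)$, then the relative error in a sum of $n$ ones tends to zero in probability at order four.
At order three it can exceed 1 with a probability that does not tend to zero.
\end{remark}

\section{Conclusions, and future work}\label{s_conc}
For sequentially accumulated inner products, error bounds of order $\sqrt{n}\,u$ do not need a martingale.
Uncorrelated roundoffs suffice for $n\ll u^{-2}/\ln\ln(1/u)$, and not beyond. Order four extends the range to
$n=\mathcal{O}(u^{-2})$, with signed partial sums as the amplifier. An order of about $2\ln(2/\eta)$ also restores the
factor $\sqrt{2\ln(2/\eta)}$ of the martingale bound.

\paragraph{Issues}
All results are statements about a model of roundoff. We have not shown that round to nearest produces uncorrelated
roundoffs. When a sum stagnates its roundoffs share a sign, so that $\sigma$ can be as large as order $\sqrt{n}\,u$,
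and Theorem~\ref{t_general} is then no better than a deterministic bound. Nor do we claim that the distributions in
Section~\ref{s_low} arise from actual floating point arithmetic. The constants in the higher order terms and in the lower bounds have
not been optimized.

Both upper bounds exploit that the additions applied to different summands form nested sets. This is special to
sequential accumulation. It remains to determine the order required by blocked or general tree summation.

\end{document}
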